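\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Real}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\oK}{\overline{K}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\hn}[1]{\|#1\|_{\cH}}

\newtheorem{lemma}{Lemma}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}

\begin{document}

\title{MAP estimation of a Gaussian random field and RKHS regularization
on arbitrary sets of locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularized estimate of a function in a reproducing kernel Hilbert space
(RKHS) is known to be the maximum a posteriori (MAP) estimate of a Gaussian
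random field on every finite set that contains the data locations. It is also
the mode of the posterior in function space, if modes are defined through a norm
for which the likelihood is continuous. We remove both conditions. We identify
the MAP estimate for an arbitrary set of locations, and more generally for an
arbitrary continuous seminorm, and we determine exactly when it agrees with the
RKHS estimate for all losses and data. For convex losses we also bound the
distance between the two estimates, uniformly over the losses, the data and the
noise level. If $m$ data locations are missed, the squared RKHS distance is at
most $2\lambda\tau^2\log(1+m/(2\tau^2))$. Here $\lambda$ is the prior scale and
$\tau$ is an explicit relative interpolation error. The bound is sharp: for
fixed $m$ and $\tau\to0$, the worst case is
$(4+o(1))\lambda\tau^2\log(1/\tau)$ for every kernel and design, and the
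absolute value loss achieves it.
\end{abstract}

\section{Introduction}

Let $\cH$ be an RKHS of functions on a set $\cX$, with kernel $K$. From
measurements $y_1,\ldots,y_N$ taken at $x_1,\ldots,x_N\in\cX$, kernel methods
compute
\begin{equation}
\label{Fhat}
\hat F\in\arg\min_{h\in\cH}
\left(\sum_{i=1}^N V_i[y_i-h(x_i)]+\gamma\hn{h}^2\right),
\end{equation}
where the $V_i$ are losses and $\gamma>0$. By the representer theorem
\cite{SHS}, $\hat F$ is a linear combination of the functions
$K_i=K(x_i,\cdot)$.

For quadratic losses, $\hat F$ is the posterior mean of a Gaussian random field
$F$ with covariance $\lambda K$ \cite{KW}. For general losses, Aravkin, Bell,
Burke and Pillonetto \cite[Proposition 5]{ABBP} proved that $\hat F$ maximizes
the posterior density of $F$ on any finite set $S\subset\cX$, provided that $S$
contains all of $x_1,\ldots,x_N$.

A second interpretation works directly in function space. Dashti, Law, Stuart
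and Voss \cite{DLSV} define a MAP estimate as the center of small balls of
asymptotically maximal posterior probability. After further work in
\cite{Kretschmann,KlebanovWacker}, Lambley \cite[Theorem 1.1]{Lambley} proved
that on every separable Banach space these estimates exist and are the
minimizers of the regularized functional; see \cite[Section 4]{LST} for a recent
account. The likelihood is required to be continuous in the norm that defines
the balls.

In both results, what is being estimated must control the values $F(x_i)$.
This excludes a prediction grid that does not pass through the data, a subregion
of $\cX$, and balls in the $L^2$ norm.
{\em The contribution of this paper is to remove that requirement, and to
determine sharply how far the MAP estimate can then be from $\hat F$.}

Some related facts are known. For the Gaussian prior alone, ratios of
probabilities of small seminorm balls with fixed centers are computed in
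\cite[Section 4.7]{Bogachev}, and we use the same splitting of $\cH$. The
distance between the mean and the mode of a strongly log-concave density can be
bounded in terms of the dimension \cite[Proposition 1]{DM}, or in terms of higher
derivatives of the log-density \cite{DB}. Our bound concerns the mode of a
marginal. It needs no smoothness, and it vanishes as the locations come to
resolve the data.

Section \ref{ModelSection} describes the model. Section \ref{MainSection} states
the results and Section \ref{ExampleSection} applies them to two standard
kernels. Section \ref{ConclusionSection} concludes, and Section
\ref{AppendixSection} contains all proofs.

\section{Statistical Model}
\label{ModelSection}

\begin{assumption}
\label{Prior}
$(\cB,\|\cdot\|)$ is a separable Banach space of real functions on $\cX$ with
continuous point evaluations. $F$ is a zero-mean Gaussian random element of
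$\cB$ with covariance function $\lambda K$, where $\lambda>0$, and $q$ is a
continuous seminorm on $\cB$.
\end{assumption}

\begin{assumption}
\label{Data}
The Gram matrix $\oK_{ij}=K(x_i,x_j)$ is invertible, the losses
$V_i:\Real\to[0,\infty)$ are continuous, and for some $\sigma>0$ the likelihood
is proportional to $\exp[-\Phi(F)]$, where
\begin{equation}
\label{Potential}
\Phi(f)=\frac{1}{2\sigma^2}\sum_{i=1}^N V_i[y_i-f(x_i)] .
\end{equation}
In \eqref{Fhat} we take $\gamma=\sigma^2/\lambda$.
\end{assumption}

The seminorm specifies what is to be estimated. Adapting the definition in
\cite{DLSV}, we call $z\in\cB$ a {\it $q$-MAP estimate} if
\begin{equation}
\label{DefMap}
\lim_{r\downarrow0}
\frac{\Prob[\,q(F-z)<r\mid y\,]}{\sup_{f\in\cB}\Prob[\,q(F-f)<r\mid y\,]}=1 .
\end{equation}

The basic example is $q_S(f)=\sup_{x\in S}|f(x)|$. For finite $S$,
Assumption \ref{Prior} requires no regularity of the field, because $\cX$ can be
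replaced by $S\cup\{x_1,\ldots,x_N\}$. If the Gram matrix $K_S$ of $S$ is
invertible, then $F|_S$ has a continuous posterior density that vanishes at
infinity, and \eqref{DefMap} says that $z|_S$ maximizes this density. This is the
notion of MAP estimate used in \cite{ABBP}.

The space $\cH$ is continuously embedded in $\cB$. Define
\[
\cH_0=\{h\in\cH: q(h)=0\},\qquad \cH_1=\cH_0^\perp ,
\]
with orthogonal projections $\Pi_0$ and $\Pi_1$. Expanding $F$ in orthonormal
bases of these subspaces gives $F=F_0+F_1$, where $F_0$ and $F_1$ are independent
and Gaussian under the prior, and $q(F_0)=0$ almost surely. The part of $F(x_i)$
that $q$ does not detect has variance $\lambda s_i^2$, where
\[
s_i=\hn{\Pi_0K_i}=\sup\{h(x_i): h\in\cH_0,\ \hn{h}\le1\} .
\]
For finite $S$ this is the power function of kernel interpolation
\cite{Wendland}:
$s_i^2=K(x_i,x_i)-K(x_i,S)K_S^{-1}K(S,x_i)$.
We say that $x_i$ is {\it missed} if $s_i>0$, and we set
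\begin{equation}
\label{DefTau}
M=\{i:s_i>0\},\qquad m=|M|,\qquad
\tau=\max\Big\{\sum_{i=1}^N s_i|c_i| : c^\T\oK c\le1\Big\} .
\end{equation}
These quantities depend only on $K$, $q$ and the $x_i$. By the Cauchy--Schwarz
inequality, $\tau^2$ is at most $\sum_i s_i^2$ divided by the smallest eigenvalue
of $\oK$. In the setting of \cite{ABBP} one has $m=\tau=0$.

\section{Estimation at arbitrary sets of locations}
\label{MainSection}

\subsection{Continuous losses: MAP estimate}

The $q$-MAP estimate is obtained by averaging the likelihood over the undetected
part of the field. Define
\begin{equation}
\label{DefJ}
J_q(h)=\frac{\hn{h}^2}{2\lambda}-\log\E\exp[-\Phi(h+F_0)],\qquad h\in\cH_1 .
\end{equation}
Our first result does not need the special form \eqref{Potential}.

\begin{proposition}
\label{MapProp}
Suppose that Assumption \ref{Prior} holds and that the posterior has density
proportional to $e^{-\Phi}$ with respect to the prior. Suppose that
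$\Phi:\cB\to\Real$ is continuous and that $\Phi(f)+\eta\|f\|^2$ is bounded below
for every $\eta>0$.
\begin{itemize}
\item[(a)] $J_q$ attains its minimum. A function $z\in\cB$ is a $q$-MAP estimate
if and only if $q(z-h)=0$ for some minimizer $h$ of $J_q$.
\item[(b)] If $r_n\to0$ and the ratio in \eqref{DefMap} at $(z_n,r_n)$ tends to
one, then $q(z_n-h)\to0$ along a subsequence, for some minimizer $h$ of $J_q$.
\item[(c)] If $\cH_0=\{0\}$, or if $\Phi$ is given by \eqref{Potential} and
$m=0$, then the minimizers of $J_q$ are the minimizers of
$\Phi(h)+\hn{h}^2/(2\lambda)$ over $\cH$.
\end{itemize}
\end{proposition}

Taking $q=q_S$ with $S$ finite and containing the data locations gives the result
of \cite{ABBP} for continuous losses. Taking $q=\|\cdot\|$ gives the description
of MAP estimates in \cite{Lambley}, under the same hypotheses on $\Phi$. (Every
separable Banach space is a space of functions on the unit ball of its dual.)
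Part (c) shows that every weaker norm leads to the same MAP estimates, even when
$\Phi$ is discontinuous in that norm.

The next result says exactly when $\hat F$ retains its MAP interpretation.

\begin{proposition}
\label{ExactProp}
Suppose that Assumptions \ref{Prior} and \ref{Data} hold. If each $K_i$ belongs
to $\cH_0$ or to $\cH_1$, then every solution of \eqref{Fhat} is a $q$-MAP
estimate. Otherwise, for $V_i(r)=|r|$ and any $\sigma>0$, there are data $y$ for
which $\hat F$ is not a $q$-MAP estimate.
\end{proposition}

For finite $S$ and a strictly positive definite kernel, the condition says that
for each $i$, either $x_i\in S$ or $F(x_i)$ is uncorrelated with $F|_S$.
So exact agreement usually fails once a data location is left out, and the
question becomes how large the disagreement can be.

\subsection{Convex losses: distance from the RKHS estimate}

For convex losses, $\hat F$ is unique and $J_q$ has a unique minimizer $h_q$
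(Lemma \ref{ConvexLemma}). We complete $h_q$ to an estimate of the whole field by
taking the posterior mean given $F_1=h_q$:
\begin{equation}
\label{DefFq}
F_q=h_q+\frac{\E\{F_0\exp[-\Phi(h_q+F_0)]\}}{\E\exp[-\Phi(h_q+F_0)]} .
\end{equation}
Since $q(F_q-h_q)=0$, the $q$-MAP estimates are the functions $z$ with
$q(z-F_q)=0$. Define
\[
\omega(t)=t\sqrt{\log(1+t^{-2})}\quad(t>0),\qquad\omega(0)=0 .
\]
The following is our main result.

\begin{proposition}
\label{UpperProp}
Suppose that Assumptions \ref{Prior} and \ref{Data} hold with convex $V_i$. Then
the $q$-MAP estimate $F_q$ is a linear combination of $K_1,\ldots,K_N$, and for
all $y$ and $\sigma$,
\begin{equation}
\label{MainBound}
\hn{F_q-\hat F}^2\;\le\;2\lambda\tau^2\log\Big(1+\frac{m}{2\tau^2}\Big)
\;\le\;\lambda m ,
\end{equation}
where the middle expression is zero if $m=0$. If each $V_i$ is Lipschitz with
constant $L_i$, then also
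\begin{equation}
\label{LipBound}
\hn{F_q-\hat F}^2\le\lambda\sum_{i=1}^N
\omega\big(L_is_i\sqrt\lambda/\sigma^2\big) .
\end{equation}
\end{proposition}

The bound \eqref{LipBound} covers the absolute value, Vapnik and Huber losses,
and it does not involve the conditioning of $\oK$. At the extreme $q=0$, the
function $F_q$ is the posterior mean and $m=N$. In that case the representation
by the $K_i$ is \cite[Proposition 7]{ABBP}, and the cruder bound $\lambda N$
follows from \cite[Proposition 1]{DM}.

\subsection{Absolute value loss: optimality of the bound}

Let $d_q=\hn{h_q-\Pi_1\hat F}$. This is the distance from $\hat F$ to the nearest
$q$-MAP estimate in $\cH$, so $d_q\le\hn{F_q-\hat F}$. For finite $S$ one has
$d_q^2=e^\T K_S^{-1}e$, where $e$ is the MAP estimate of $F|_S$ minus
$\hat F|_S$. Let $Q$ denote the upper tail function of the standard normal
distribution.

\begin{proposition}
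\label{LowerProp}
Suppose that Assumptions \ref{Prior} and \ref{Data} hold with $V_i(r)=|r|$.
\begin{itemize}
\item[(a)] If $0<\tau<1$ and $\beta=\tau^2[1+2\log(m/\tau^2)]$ is less than
$1/2$, then
\[
\sup_{y,\sigma}d_q^2\ge\lambda\tau^2[Q^{-1}(\beta)]^2 .
\]
\item[(b)] For every $m\ge2$ and $\epsilon>0$ there is a problem with $N=m$
missed locations, in which $S$ is a single point and
$d_q^2\ge\lambda(m-1-\epsilon)$.
\end{itemize}
\end{proposition}

Recall that $[Q^{-1}(\beta)]^2\sim2\log(1/\beta)$ as $\beta\to0$. Consider any
sequence of kernels, data locations and seminorms with $m\ge1$, $\tau\to0$ and
$\log m=o(\log(1/\tau))$. Propositions \ref{UpperProp} and \ref{LowerProp} give
\begin{equation}
\label{Sharp}
\sup_{V_i\ \mathrm{convex},\ y,\ \sigma}d_q^2
=(4+o(1))\,\lambda\tau^2\log(1/\tau) .
\end{equation}
Thus, to first order, the worst case depends on the kernel and the locations only
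through $\tau$.

\begin{remark}
The factor $m$ inside the logarithm in \eqref{MainBound} is needed. Take $m$
independent copies of a problem with one measurement and parameter $\tau_1$. Then
$\tau^2=m\tau_1^2$ and the squared distances add. By \eqref{Sharp} for one copy,
the worst case is $(2+o(1))\lambda\tau^2\log(m/\tau^2)$ as $\tau_1\to0$, uniformly
in $m$.
\end{remark}

\section{Examples}
\label{ExampleSection}

In both examples $\cB=C[0,1]$ and $0<x_1<\cdots<x_N\le1$.

\begin{example}
Let $K(x,x')=\min(x,x')$. If $q$ is the $L^2$ norm, then $\cH_0=\{0\}$, and the
$q$-MAP estimates are the solutions of \eqref{Fhat}, although point evaluation is
not continuous on $L^2$.

Now let $S=\{1/n,2/n,\ldots,1\}$. Then $s_i^2=\theta_i(1-\theta_i)/n$, where
$\theta_i$ is the fractional part of $nx_i$. By duality, $\tau^2$ is the maximum
of $v^\T\oK^{-1}v$ over $v_i=\pm s_i$. With $x_0=v_0=s_0=0$, this quadratic form
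is $\sum_i(v_i-v_{i-1})^2/(x_i-x_{i-1})$, so
\[
\tau^2=\sum_{i=1}^N\frac{(s_i+s_{i-1})^2}{x_i-x_{i-1}} .
\]
For fixed data locations, \eqref{MainBound} gives $d_q^2=O(\lambda n^{-1}\log n)$
uniformly over convex losses, data and noise levels. For $N=1$, $x_1=1/2$ and odd
$n$, we have $\tau^2=1/(2n)$, and the worst case is
$(1+o(1))\lambda n^{-1}\log n$.
\end{example}

\begin{example}
Let $K(x,x')=\exp[-(x-x')^2]$. The functions in $\cH$ are restrictions of entire
functions, so $\cH_0=\{0\}$ for every infinite $S\subset[0,1]$. Hence $\hat F$ is
a MAP estimate on every infinite $S$, however far $S$ lies from the data. By
Proposition \ref{ExactProp}, this fails for some data on every nonempty finite
$S$ that omits a data location.
\end{example}

\section{Conclusion}
\label{ConclusionSection}

The MAP estimate of a Gaussian random field depends on the chosen locations, or
on the chosen seminorm, only through the subspace of the RKHS that they fail to
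detect. If the functions in that subspace vanish at the data, the MAP estimate is
the RKHS estimate. Otherwise, for convex losses, the two differ by at most
\eqref{MainBound}, and \eqref{Sharp} gives the exact asymptotic worst case.
For nonconvex losses we have identified the MAP estimate, but we give no bound on
its distance from the RKHS estimate.

\section{Appendix}
\label{AppendixSection}

Throughout we take $\lambda=1$. The general case follows on replacing $K$ by
$\lambda K$. This divides squared RKHS norms by $\lambda$, multiplies $s_i$ by
$\sqrt\lambda$, and leaves $m$, $\tau$ and all the estimates unchanged.

We use the following standard facts \cite[Chapters 2--4]{Bogachev}. The space
$\cH$ is the Cameron--Martin space of $F$. It is separable and compactly embedded
in $\cB$. For $k=0,1$, the expansion of $F_k$ in any orthonormal basis of $\cH_k$
converges in $\cB$, almost surely and in mean. For $h\in\cH_k$, the
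Cameron--Martin formula reads
\begin{equation}
\label{CM}
\E\chi(F_k+h)=\E\big\{\chi(F_k)\exp[\tilde h(F_k)-\hn{h}^2/2]\big\} ,
\end{equation}
where $\tilde h$ is the measurable linear functional associated with $h$. If
$h=\Pi_kK(x,\cdot)$, then $\tilde h(F_k)=F_k(x)$. Gaussian measures are
log-concave. Translating a symmetric convex set cannot increase its measure under
a centered Gaussian law (Anderson). Finally,
$\E\exp(\eta\|F_k\|^2)<\infty$ for small $\eta>0$ (Fernique).

We also use Pr\'ekopa's theorem that marginals of log-concave functions are
log-concave \cite{Prekopa}, and Harg\'e's inequality \cite[Theorem 1.1]{Harge}:
if the law of a random vector $X$ has a log-concave density with respect to the
law of a standard normal vector $Z$, then
$\E\chi(X-\E X)\le\E\chi(Z)$ for every convex $\chi\ge0$.

\subsection{Lemmas}

The first lemma shows that conditioning $F_1$ on a small $q$-ball localizes it in
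the norm of $\cB$, uniformly in the center of the ball. Part (a) is a variant of
\cite[Proposition 3.1]{Lambley}, with the barycenter in place of the point of
least norm. Harg\'e's inequality, which gives part (b), was already applied to
conditional limits on Wiener space in \cite{Harge}.

\begin{lemma}
\label{LocalLemma}
Let $C=\{f\in\cB:q(f-z)<r\}$ satisfy $\Prob(F_1\in C)>0$. Let $X$ have the law of
$F_1$ given $F_1\in C$, and let $\mu=\E X$.
\begin{itemize}
\item[(a)] $q(\mu-z)\le r$, $\mu\in\cH_1$, and
$\Prob(F_1\in C)\le\exp(-\hn{\mu}^2/2)\,\Prob[q(F_1)<r]$.
\item[(b)] $\E\exp(\eta\|X-\mu\|^2)\le\E\exp(\eta\|F_1\|^2)$ for $\eta>0$.
Moreover $\E\|X-\mu\|\to0$ as $r\to0$, uniformly in $z$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Consider the linear functionals on $\cB$ that are bounded by a multiple of $q$.
Their restrictions to $\cH$ are represented by elements of $\cH_1$. By the
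Hahn--Banach theorem, any $h\in\cH$ that they all annihilate has $q(h)=0$. The
representers therefore form a dense subspace of $\cH_1$. Gram--Schmidt
orthogonalization gives an orthonormal basis $(e_j)$ of $\cH_1$ that represents
functionals $\ell_j$ with $|\ell_j|\le a_jq$. Put
$A_kf=\sum_{j\le k}\ell_j(f)e_j$. The variables $\ell_j(F_1)$ are independent
standard normals, $A_kF_1$ is independent of $F_1-A_kF_1$, and $A_kF_1\to F_1$
almost surely and in mean. Hence $A_kX\to X$ almost surely, and $A_k\mu\to\mu$.

(a) Jensen's inequality gives $q(\mu-z)\le r$. Apply Anderson's inequality, then
\eqref{CM} with $h=A_k\mu$, and then Jensen's inequality:
\begin{align*}
\Prob[q(F_1)<r]&\ge\Prob(F_1+A_k\mu\in C)\\
&=\Prob(F_1\in C)\,
\E\exp\Big[\sum_{j\le k}\ell_j(\mu)\ell_j(X)-\tfrac12\sum_{j\le k}\ell_j(\mu)^2\Big]\\
&\ge\Prob(F_1\in C)\exp\Big[\tfrac12\sum_{j\le k}\ell_j(\mu)^2\Big] .
\end{align*}
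Thus $\sum_j\ell_j(\mu)^2<\infty$, and $A_k\mu$ converges to $\mu$ in $\cH_1$.
Letting $k\to\infty$ proves (a).

(b) With respect to the standard normal law, $(\ell_j(X))_{j\le k}$ has density
proportional to
\[
t\mapsto\Prob\Big(\sum_{j\le k}t_je_j+F_1-A_kF_1\in C\Big) .
\]
This function is log-concave, since $C$ is convex and Gaussian measures are
log-concave. For continuous convex $\chi\ge0$ on $\cB$, the inequalities of
Harg\'e and Jensen give
$\E\chi(A_k(X-\mu))\le\E\chi(A_kF_1)\le\E\chi(F_1)$.
By Fatou's lemma, $\E\chi(X-\mu)\le\E\chi(F_1)$. The choice
$\chi(f)=\exp(\eta\|f\|^2)$ gives the first claim. The choice
$\chi(f)=\|f-A_kf\|$, together with $|\ell_j(X-\mu)|\le2a_jr$, gives
\[
\E\|X-\mu\|\le2r\sum_{j\le k}a_j\|e_j\|+\E\|F_1-A_kF_1\| .
\]
Let $r\to0$ and then $k\to\infty$.
\end{IEEEproof}

The next lemma is the source of the sharp constant. We compare with a truncated
normal law, using a test function that solves an equation of Stein's type
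\cite{Stein}.

\begin{lemma}
\label{ScalarLemma}
Let $D,W:\Real\to\Real$ be convex, with $D$ minimal at $0$. Let $T$ have density
proportional to $\exp[-D(t)-W(t)-t^2/2]$, and let $w=\E D'(T)$. Then
\[
-w\,\E T\le\omega(|w|) .
\]
The function $\omega$ is concave and nondecreasing on $[0,\infty)$.
\end{lemma}

\begin{IEEEproof}
{\it Truncated normal laws.}
For $a\in\Real$ let $1/R(a)=\int_0^\infty e^{at-t^2/2}\,dt$. Let $Y$ have density
$R(a)e^{at-t^2/2}$ on $(0,\infty)$, with mean $b(a)$ and variance $v(a)$.
Integration by parts and differentiation give
\[
b=a+R,\qquad R'=-Rb,\qquad b'=v=1-Rb .
\]
As $a\to-\infty$ we have $R\to\infty$ and $b<1/R\to0$. Since also $b>a$, the
function $b$ maps $\Real$ onto $(0,\infty)$.

The survival function of $Y$ is log-concave, so
$\Prob(Y>s+t)\le\Prob(Y>s)\Prob(Y>t)$. Integrating over $s,t>0$ gives
$\E Y^2\le2b^2$, that is, $v\le b^2$, an inequality of Sampford \cite{Sampford}.
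Therefore $R^2v\le(1-v)^2\le1-v$, so $v\le1/(1+R^2)$. It follows that
\[
\frac{d}{da}\big[\log(1+R^{-2})-b^2\big]=2b\Big(\frac1{1+R^2}-v\Big)\ge0 .
\]
The bracket tends to zero as $a\to-\infty$, and hence
\begin{equation}
\label{Mills}
b(a)^2\le\log[1+R(a)^{-2}] .
\end{equation}

{\it Comparison.}
Let $U(t)=D(t)+W(t)+t^2/2$. Since $U$ is convex and tends to infinity,
$|U'|e^{-U}$ is integrable. Monotonicity of $D'$ and $W'$ gives
$|D'|+|W'|\le|U'|+\mathrm{const}$, so all the expectations below are finite.

There is nothing to prove unless $w\,\E T<0$. After a reflection we may assume
$w>0>\E T$. Choose $a$ with $b(a)=-\E T$, and put
\[
f(t)=\min\{1,\ R(a)/R(a+t)\} .
\]
This function is positive, nondecreasing and Lipschitz, and $f(t)<1$ exactly when
$t<0$. For $t<0$ we have $f'(t)=b(a+t)f(t)=(a+t)f(t)+R(a)$. Consequently
\begin{equation}
\label{SteinEq}
f'(t)-[t+b(a)]f(t)\le R(a)[1-f(t)],\qquad t\ne0 .
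\end{equation}
Indeed, equality holds for $t<0$, and for $t>0$ the left side is negative while
the right side is zero.

Integration by parts gives $\E U'(T)=0$ and
$\E f'(T)=\mathrm{cov}[U'(T),f(T)]$. We bound the three terms of this covariance
separately. First, $D'(t)[f(t)-1]\ge0$ implies
$\mathrm{cov}[D'(T),f(T)]\ge w[1-\E f(T)]$. Second,
$\mathrm{cov}[W'(T),f(T)]\ge0$, because both functions are nondecreasing. Third,
$\mathrm{cov}[T,f(T)]=\E\{[T+b(a)]f(T)\}$. Together with \eqref{SteinEq}, these
give
\[
w[1-\E f(T)]\le\E\{f'(T)-[T+b(a)]f(T)\}\le R(a)[1-\E f(T)] .
\]
Since $\E f(T)<1$, we obtain $w\le R(a)$. Now \eqref{Mills} gives
$(\E T)^2\le\log(1+w^{-2})$, as required.

{\it Concavity.}
Let $L(t)=\log(1+t^2)$. For $t>0$, the second derivative of $\sqrt L$ has the sign
of $2LL''-(L')^2=4[(1-t^2)L-t^2]/(1+t^2)^2\le0$. Hence
$\omega(t)=t\sqrt{L(1/t)}$ is concave. A nonnegative concave function on
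$[0,\infty)$ is nondecreasing.
\end{IEEEproof}

For the last lemma, suppose that the losses are convex, and write
$\phi_i(t)=V_i(y_i-t)/(2\sigma^2)$. The solution of \eqref{Fhat} is characterized
by
\begin{equation}
\label{Optimality}
\hat F=-\sum_i\zeta_iK_i,\qquad\zeta_i\in\partial\phi_i(\hat F(x_i)) .
\end{equation}
The functions
\[
D_i(t)=\phi_i(\hat F(x_i)+t)-\phi_i(\hat F(x_i))-\zeta_it
\]
are convex and nonnegative, and $D_i(0)=0$. Let $\xi_i=F_0(x_i)$, which has
variance $s_i^2$, and define
\[
I(u)=\tfrac12\hn{u}^2-\log\E\exp\Big[-\sum_iD_i(u(x_i)+\xi_i)\Big],
\qquad u\in\cH_1 .
\]

\begin{lemma}
\label{ConvexLemma}
Suppose that Assumptions \ref{Prior} and \ref{Data} hold with convex $V_i$.
\begin{itemize}
\item[(a)] $I$ and $J_q$ have unique minimizers $u$ and $h_q$, and
$u=h_q-\Pi_1\hat F$.
\item[(b)] Put $T_i=u(x_i)+\xi_i$. Let $\E_*$ denote expectation under the
probability with density proportional to $\exp[-\sum_iD_i(T_i)]$. Under this
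probability, for $i\in M$, the variable $T_i/s_i$ has density proportional to
$\exp[-D_i(s_it)-W_i(t)-t^2/2]$ with $W_i:\Real\to\Real$ convex.
\item[(c)] There is $w\in\Real^N$, with $w_i=\E_*D_i'(T_i)$ for $i\in M$ and
$w_i\in\partial D_i(u(x_i))$ for $i\notin M$, such that
\[
u=-\sum_iw_i\Pi_1K_i,\qquad F_q-\hat F=-\sum_iw_iK_i,\qquad
(F_q-\hat F)(x_i)=\E_*T_i .
\]
\item[(d)] Let $V_i(r)=|r|$. For any $\sigma>0$ and any signs
$\varepsilon_i=\pm1$, there are data $y$ for which
$D_i(t)=\sigma^{-2}\max(-\varepsilon_it,0)$ for all $i$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Shift $F_0$ by $\Pi_0\hat F=-\sum_i\zeta_i\Pi_0K_i$, using \eqref{CM}. For
every $u\in\cH_1$ and every function $\chi$ that is constant or a point
evaluation, this gives
\begin{equation}
\label{Shift}
\E\big[\chi(F_0)e^{-\Phi(\Pi_1\hat F+u+F_0)}\big]
=A\,e^{-\sum_i\zeta_iu(x_i)}\,
\E\big[\chi(\Pi_0\hat F+F_0)e^{-\sum_iD_i(u(x_i)+\xi_i)}\big],
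\end{equation}
where $A>0$ depends on neither $u$ nor $\chi$. Take $\chi=1$ and note that
$\langle\Pi_1\hat F,u\rangle_\cH=-\sum_i\zeta_iu(x_i)$. We obtain
$J_q(\Pi_1\hat F+u)=I(u)+\mathrm{const}$. By Pr\'ekopa's theorem the continuous
function $I$ is strongly convex, which proves (a).

(b) For $a\in\Real^M$ let $G(a)=\E\exp[-\sum_{j\in M}D_j(a_j+\xi_j)]$. Fix
$i\in M$ and write $\xi_j=\kappa_j\xi_i+\xi_j'$, where $\xi'$ is Gaussian and
independent of $\xi_i$. Then $G(a)=\int e^{-D_i(a_i+t)}p(t,a)\,dt$, where
\[
p(t,a)=\frac{e^{-t^2/(2s_i^2)}}{\sqrt{2\pi}\,s_i}\,
\E\exp\Big[-\sum_{j\in M\setminus\{i\}}D_j(a_j+\kappa_jt+\xi_j')\Big] .
\]
The expectation is positive, and it is log-concave in $t$ by Pr\'ekopa's theorem.
Under $\E_*$ the density of $T_i$ is proportional to $e^{-D_i(t)}p(t-a_i,a)$ with
$a_j=u(x_j)$. This proves (b).

(c) The function $p$ is bounded, continuous and independent of $a_i$. The
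function $e^{-D_i}$ is absolutely continuous, with total variation at most $2$.
By Fubini's theorem and dominated convergence, $G$ has the continuous partial
derivatives
\[
\partial_iG(a)=-\int D_i'(t)e^{-D_i(t)}p(t-a_i,a)\,dt .
\]
At $a_j=u(x_j)$, this says that $-\partial_i\log G(a)=\E_*D_i'(T_i)=w_i$. Since
$\xi_i=0$ for $i\notin M$, the optimality condition for $I$ is
$u=-\sum_iw_i\Pi_1K_i$, with suitable $w_i\in\partial D_i(u(x_i))$ for
$i\notin M$.

Next fix $x\in\cX$, and let $h=\Pi_0K(x,\cdot)$ and
$v_i=h(x_i)=(\Pi_0K_i)(x)$. By \eqref{CM},
\[
G(a+tv)/G(a)=\E_*\exp[tF_0(x)-t^2\hn{h}^2/2] .
\]
Differentiating at $t=0$ gives $\E_*F_0(x)=-\sum_iw_i(\Pi_0K_i)(x)$, where the
terms with $i\notin M$ vanish. By \eqref{DefFq} and \eqref{Shift},
$F_q=\hat F+u+\E_*F_0$. The remaining two identities follow.

(d) Put $\zeta_i=\varepsilon_i/(2\sigma^2)$ and $y=-\oK\zeta$. The function
$-\sum_i\zeta_iK_i$ interpolates $y$, and $\zeta_i\in\partial\phi_i(y_i)$. By
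\eqref{Optimality} this function is $\hat F$, and
$D_i(t)=(|t|-\varepsilon_it)/(2\sigma^2)$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{MapProp}}

As in \cite{DLSV,KlebanovWacker,Lambley}, we extract a limit from a sequence of
nearly optimal balls. Lemma \ref{LocalLemma} takes the place of continuity of
$\Phi$ with respect to $q$.

Let $\Psi(f)=\E\exp[-\Phi(f+F_0)]$. By Fernique's theorem and dominated
convergence, $\Psi$ is positive and continuous on $\cB$, and
$\Psi(f)\le C_\eta\exp(\eta\|f\|^2)$ for every $\eta>0$. Since $q(F_0)=0$, the
probability $\Prob[q(F-z)<r\mid y]$ equals, up to a factor independent of $z$,
\[
\rho_r(z)=\frac{\E[\Psi(F_1)\,;\,q(F_1-z)<r]}{\Prob[q(F_1)<r]} .
\]
The denominator is positive, because $0$ is in the support of $F_1$.

{\it Lower bound.}
Let $h\in\cH_1$, and let $X_r$ have the law of $F_1$ given $q(F_1)<r$. This law is
symmetric, so $\|X_r\|\to0$ in probability by Lemma \ref{LocalLemma}(b). By
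\eqref{CM}, symmetry, and the arithmetic--geometric mean inequality,
\[
\rho_r(h)=e^{-\hn{h}^2/2}\,\E\big[e^{-\tilde h(X_r)}\Psi(h+X_r)\big]
\ge e^{-\hn{h}^2/2}\,\E\sqrt{\Psi(h+X_r)\Psi(h-X_r)} .
\]
Fatou's lemma now gives
\begin{equation}
\label{Liminf}
\liminf_{r\downarrow0}\rho_r(h)\ge\exp[-J_q(h)] .
\end{equation}

{\it Upper bound.}
Suppose that $r_n\to0$ and $\rho_{r_n}(z_n)\to\rho\in(0,\infty]$. We claim that
there is $h\in\cH_1$ such that, along a subsequence,
\begin{equation}
\label{Limsup}
q(z_n-h)\to0\qquad\text{and}\qquad\rho\le\exp[-J_q(h)] .
\end{equation}
Let $X_n$ and $\mu_n$ be as in Lemma \ref{LocalLemma} for $(z_n,r_n)$. Part (b) of
that lemma, with $\eta$ small enough, gives a constant $C$ with
\[
\E\Psi(X_n)^2\le C_\eta^2e^{4\eta\|\mu_n\|^2}\E e^{4\eta\|F_1\|^2}
\le C^2e^{\hn{\mu_n}^2/2} .
\]
Part (a) then gives
\begin{equation}
\label{RhoBound}
\rho_{r_n}(z_n)\le e^{-\hn{\mu_n}^2/2}\,\E\Psi(X_n)\le Ce^{-\hn{\mu_n}^2/4} .
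\end{equation}
So $(\mu_n)$ is bounded in $\cH_1$. Along a subsequence it converges to some
$h\in\cH_1$, weakly in $\cH$ and in the norm of $\cB$. Then
$q(z_n-h)\le r_n+q(\mu_n-h)\to0$. By Lemma \ref{LocalLemma}(b), $X_n\to h$ in
probability. The variables $\Psi(X_n)$ are bounded in $L^2$, so
$\E\Psi(X_n)\to\Psi(h)$. The first inequality in \eqref{RhoBound} and the weak
lower semicontinuity of the norm prove \eqref{Limsup}.

{\it Conclusion.}
Let $J^*=\inf J_q$. By \eqref{Liminf},
$\liminf_r\sup_z\rho_r(z)\ge e^{-J^*}>0$. Apply \eqref{Limsup} to a sequence
$(z_n,r_n)$ that realizes $\limsup_r\sup_z\rho_r(z)$. It shows that $J^*$ is
attained and that $\sup_z\rho_r(z)\to e^{-J^*}$. Part (b) is now
\eqref{Limsup} with $\rho=e^{-J^*}$, and a constant sequence $z_n=z$ gives the
``only if'' statement in (a). Conversely, $q(z-h)=0$ implies
$\rho_r(z)=\rho_r(h)$, so \eqref{Liminf} gives the ``if'' statement.

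Under either hypothesis of (c), $\Psi=e^{-\Phi}$ and $\Phi(h)=\Phi(\Pi_1h)$ for
$h\in\cH$. Replacing $h$ by $\Pi_1h$ therefore lowers $\Phi(h)+\hn{h}^2/2$ unless
$h\in\cH_1$, and on $\cH_1$ this functional is $J_q$.

\subsection{Proof of Proposition \ref{ExactProp}}

Suppose that each $K_i$ lies in $\cH_0$ or $\cH_1$. Functions in $\cH_1$ then
vanish at $x_i$ for $i\in M$, while $F_0$ and the functions in $\cH_0$ vanish at
$x_i$ for $i\notin M$. Hence, for $h_1\in\cH_1$,
\[
J_q(h_1)=\tfrac12\hn{h_1}^2
+\frac1{2\sigma^2}\sum_{i\notin M}V_i[y_i-h_1(x_i)]+\mathrm{const} .
\]
For $h_0\in\cH_0$, the objective in \eqref{Fhat} at $h_1+h_0$ is
$2\sigma^2J_q(h_1)$ plus a function of $h_0$. So $\Pi_1\hat F$ minimizes $J_q$, and
$\hat F$ is a $q$-MAP estimate by Proposition \ref{MapProp}(a).

Otherwise there is $j\in M$ with $g=\Pi_1K_j\ne0$, and $g(x_j)=\hn{g}^2>0$. Choose
signs with $\varepsilon_ig(x_i)\ge0$, and take the data from Lemma
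\ref{ConvexLemma}(d). Then $\varepsilon_iw_i\le0$ for all $i$. The inequality is
strict for $i=j$, because $T_j$ has a positive density. Thus
$\langle u,g\rangle_\cH=-\sum_iw_ig(x_i)>0$. It follows that
$q(h_q-\hat F)=q(u)>0$, so $\hat F$ is not a $q$-MAP estimate.

\subsection{Proof of Proposition \ref{UpperProp}}

Let $\Delta=F_q-\hat F$. By \eqref{Optimality} and Lemma \ref{ConvexLemma}(c),
$F_q$ is in the span of the $K_i$, and
\[
\hn{\Delta}^2=w^\T\oK w=-\sum_iw_i\Delta(x_i)=-\sum_iw_i\,\E_*T_i .
\]
For $i\notin M$ we have $T_i=u(x_i)$ and $w_i\in\partial D_i(T_i)$. Since $D_i$ is
minimal at $0$, this gives $w_iT_i\ge0$. For $i\in M$, Lemma
\ref{ConvexLemma}(b) allows us to apply Lemma \ref{ScalarLemma} to $T_i/s_i$, with
$D(t)=D_i(s_it)$. It gives $-w_i\E_*T_i\le\omega(s_i|w_i|)$. Therefore
\begin{equation}
\label{Key}
\hn{\Delta}^2\le\sum_{i\in M}\omega(s_i|w_i|) .
\end{equation}
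If $V_i$ is Lipschitz with constant $L_i$, then $|w_i|\le L_i/\sigma^2$, and
\eqref{LipBound} follows.

To prove \eqref{MainBound} we may assume $\Delta\ne0$, so that $m\ge1$ and
$\tau>0$. By \eqref{DefTau}, $\sum_is_i|w_i|\le\tau\hn{\Delta}$. Since $\omega$ is
concave and nondecreasing, \eqref{Key} yields
$\hn{\Delta}^2\le m\,\omega(\tau\hn{\Delta}/m)$. With
$\alpha=\hn{\Delta}^2/\tau^2$, this is equivalent to
\[
\alpha(e^\alpha-1)\le m^2/\tau^4 .
\]
By the Cauchy--Schwarz inequality,
$4(e^{\alpha/2}-1)^2=(\int_0^\alpha e^{t/2}dt)^2\le\alpha(e^\alpha-1)$. Hence
$\alpha\le2\log[1+m/(2\tau^2)]$, which is the first inequality in
\eqref{MainBound}. The second follows from $\log(1+t)\le t$.

\subsection{Proof of Proposition \ref{LowerProp}}

(a) Let $c$ attain the maximum in \eqref{DefTau}, and choose signs with
$c_i=\varepsilon_i|c_i|$. For each $\sigma$, take the data from Lemma
\ref{ConvexLemma}(d), and let $u_\sigma$ be the minimizer of $I$. Then
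$d_q=\hn{u_\sigma}$.

We first show that $I(u_\sigma)\le\beta$. For $a\in\Real^N$,
\[
\Big\|\sum_ia_i\Pi_0K_i\Big\|_\cH^2\le\Big(\sum_is_i|a_i|\Big)^2
\le\tau^2a^\T\oK a .
\]
Since $\tau^2\le\beta<1/2$, the Gram matrix $\oK_1$ of the functions $\Pi_1K_i$
satisfies $\oK_1\succeq\oK/2$. The vector $v_i=\varepsilon_is_i$ satisfies
$v^\T\oK^{-1}v\le\tau^2$, by \eqref{DefTau}. Put $b=\sqrt{2\log(m/\tau^2)}$. There
is therefore $g\in\cH_1$ with
\[
g(x_i)=b\,\varepsilon_is_i,\qquad\hn{g}^2=b^2v^\T\oK_1^{-1}v\le2b^2\tau^2 .
\]
All the terms $D_i(g(x_i)+\xi_i)$ vanish outside an event of probability at most
$mQ(b)\le me^{-b^2/2}/2=\tau^2/2$. Hence
\[
I(u_\sigma)\le I(g)\le b^2\tau^2-\log(1-\tau^2/2)\le\beta .
\]

Both terms of $I$ are nonnegative, all $D_j$ are nonnegative, and
$-\log t\ge1-t$. It follows that $\hn{u_\sigma}^2\le2\beta$ and, for each $i$,
\[
\E\big\{1-\exp[-D_i(u_\sigma(x_i)+\xi_i)]\big\}\le\beta .
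\]
The functions $u_\sigma$ lie in the finite-dimensional span of the $\Pi_1K_i$, so
they converge to some $u_0$ along a sequence $\sigma\to0$. Along this sequence,
$D_i(u_\sigma(x_i)+\xi_i)\to\infty$ on the event
$\varepsilon_i(u_0(x_i)+\xi_i)<0$. By Fatou's lemma this event has probability at
most $\beta$. Thus $\varepsilon_iu_0(x_i)\ge s_iQ^{-1}(\beta)$, also when $s_i=0$.
Since $\hn{\sum_ic_iK_i}\le1$, we conclude that
\[
\sup_{y,\sigma}d_q\ge\hn{u_0}\ge\sum_ic_iu_0(x_i)
\ge Q^{-1}(\beta)\sum_is_i|c_i|=\tau\,Q^{-1}(\beta) .
\]

(b) Let $Z_0,\ldots,Z_m$ be independent standard normals, and let $\bar Z$ be the
average of $Z_1,\ldots,Z_m$. For $\delta>0$ define a field on
$\cX=\{x_0,\ldots,x_m\}$ by
\[
F(x_0)=Z_0,\qquad F(x_i)=\delta Z_0+Z_i-\bar Z\quad(1\le i\le m),
\]
and let $S=\{x_0\}$. Then $\oK$ is invertible, $\xi_i=Z_i-\bar Z$, and $\cH_1$ is
spanned by the unit vector $g=K(x_0,\cdot)$. Take the data from Lemma
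\ref{ConvexLemma}(d) with all $\varepsilon_i=1$. For $t>0$,
\[
\lim_{\sigma\to0}e^{-I(tg)}=e^{-t^2/2}\,\Prob(\xi_i\ge-\delta t\text{ for all }i) .
\]
The vector $\xi$ is standard normal on the hyperplane $\sum_i\xi_i=0$. In this
hyperplane, the constraints define $\delta t$ times a fixed simplex of dimension
$m-1$. As $\delta\to0$, the probability is therefore asymptotic to a positive
constant times $(\delta t)^{m-1}$.

Let $0<t_1<t_2=\sqrt{m-1}$. The function $t^{m-1}e^{-t^2/2}$ is larger at $t_2$
than at $t_1$. Hence $I(t_2g)<I(t_1g)$ if first $\delta$ and then $\sigma$ are
chosen small enough. By convexity, the minimizer of $I$ is $tg$ with $t>t_1$. So
$d_q>t_1$, and $t_1$ can be taken arbitrarily close to $\sqrt{m-1}$.

\end{document}
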